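# Mildly Overparameterized ReLU Networks Have No Bad Local Minima, Smooth or Nonsmooth, in Most Activation Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the local minima of two-layer ReLU networks on $n$ generic inputs in $\mathbb R^d$, $d\ge2$, with arbitrary labels. We show that at width $O((1+n/d)\log(2n/\epsilon))$, all but an $\epsilon$ fraction of the non-empty activation regions contain no bad local minimum. Our regions partition the whole parameter space, so the result includes minima at which the loss is not differentiable and minima with vanishing output weights. Earlier results at comparable widths cover only differentiable critical points or only univariate inputs. We also show that the dependence of our bound on $\epsilon$ is optimal up to a constant factor.

## 1 Introduction

The training loss of a ReLU network typically has local minima that are not global, even when the network is wide (Yun et al., 2019a; He et al., 2020). A realistic goal is therefore to show that such minima are rare. The activation patterns of the neurons divide parameter space into finitely many regions, and one can ask how many of these regions contain a bad minimum. In this article we bound this number for networks whose parameter count exceeds the sample size by only a logarithmic factor.

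The usual tool for this question is the Jacobian of the network outputs with respect to the parameters. Where it has rank $n$, a differentiable critical point has zero loss. Soudry and Carmon (2016) used this fact for leaky ReLUs with dropout-like noise. Soudry and Hoffer (2017) bounded the volume of regions with suboptimal differentiable minima for Gaussian inputs of dimension $\tilde\Omega(\sqrt n)$. Karhadkar, Murray, Tseran and Montúfar (2024) showed that for generic inputs most activation patterns give a full-rank Jacobian, once the width exceeds $n/d$ and a logarithmic term.

These arguments do not apply on the boundaries between regions, yet many minima lie there. For the hinge loss, Laurent and von Brecht (2018) proved that every local minimum outside a flat region is non-differentiable. For the squared loss, Yun et al. (2019b) observed that training ends with many preactivations at zero. The difficulty can be seen by counting equations. A neuron at a differentiable critical point imposes $d$ linear equations on the residual, whereas a neuron on a boundary may impose only one. A count of equations alone would thus call for at least $n$ neurons. We show that about $n/d$ are enough.

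### 1.1 Contributions

We write $d$ for the input dimension, $m$ for the width and $n$ for the number of data points.

- Theorem 8 shows that for every $d\ge2$, generic inputs and arbitrary labels, if
$$m\ge C\left(\frac nd\log\Big(2+\frac nd\Big)+\Big(1+\frac n{d^2}\Big)\log\frac{2n}{\epsilon}\right),$$
then in all but an $\epsilon$ fraction of the non-empty activation regions every local minimum has zero loss. There is no assumption of differentiability and no condition on the output weights.
- Corollary 9 extends this to networks with biases, in every input dimension, and to all differentiable convex losses.
- Proposition 10 shows that the coefficient $1+n/d^2$ of $\log(1/\epsilon)$ is optimal up to a constant factor. For $d\ge n$ the entire bound has the optimal order.

### 1.2 Relation to prior works

The closest work is that of Karhadkar et al. (2024), whose framework we adopt. Their main result, Theorem 5, concerns differentiable critical points with nonzero output weights. It counts all $2^{mn}$ binary matrices, realizable or not. For $n\ge2d$, at most a fraction $2^{-m}$ of these matrices have regions with non-empty interior, so the count says little about the regions that exist. They treat non-empty regions when $d\ge n$ (their Corollary 7) and for univariate inputs (their Theorem 10), and leave the intermediate dimensions open. They treat nonsmooth minima only for univariate inputs, at width $2n\log(n/\epsilon)$ (their Theorem 13).

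Theorem 8 removes the restrictions on dimension, differentiability and output weights together. Up to the constant, it also implies their Theorem 5, since for $n<2d$ it needs only logarithmic width. Here the term $\log(n/(\epsilon d))$ in their statement has to be replaced by $\log(n/\epsilon)$, as Proposition 10(i) shows.

Among later works, Boursier et al. (2026) count non-empty cones with spurious minima, including boundary minima, for the $\ell_2$-regularized loss. Their width is of order $\min(n^d,2^n)\log(n/\epsilon)$. Kim and Pilanci (2024) and Becchetti et al. (2026) give interpolation and rank guarantees for Gaussian weights, in terms of the conditioning or separation of the data. Those guarantees do not address boundary minima.

Several of our tools are borrowed. The first-order conditions of Lemma 2 are essentially those of Yun et al. (2019b); see also Wu et al. (2024). Lemma 5 is a version, with real-valued entries, of the generic rank arguments of Soudry and Hoffer and of Karhadkar et al. We also use Seidel's (1995) argument for the upper bound theorem and the zone theorem of Edelsbrunner et al. (1993).

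## 2 Preliminaries

Let $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ with $d\ge2$, and let $y\in\mathbb R^n$. For $W\in\mathbb R^{m\times d}$ with rows $w_i$ and $v\in\mathbb R^m$, the outputs, residual and loss are
$$F_j=\sum_{i=1}^m v_i\,\sigma(\langle w_i,x_j\rangle),\qquad r=F-y,\qquad L=\tfrac12\|r\|^2,$$
where $\sigma(t)=\max(t,0)$. A local minimum of $L$ on the whole parameter space is *bad* if it is not global. A property holds for *generic* $X$ if it holds outside a proper algebraic set. We always assume that $X$ is in *general position*, meaning that any $d$ or fewer columns are linearly independent.

The *pattern* $a(w)\in\{0,1\}^n$ of a vector $w$ has $a_j(w)=1$ exactly when $\langle w,x_j\rangle>0$. An index $j$ with $\langle w,x_j\rangle=0$ is a *tie* of $w$. The *activation region* of $A\in\{0,1\}^{m\times n}$ is
$$\mathcal S^A_X=\{(W,v): a(w_i)\text{ is the $i$th row of }A\text{ for all }i\}.$$
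This is the convention that Karhadkar et al. use for their nonsmooth theorem. Every parameter lies in exactly one region.

A *chamber* is the pattern of a vector without ties. We identify it with the open cone of all such vectors, and write $\mathcal T$ for the set of chambers. General position has the following consequence.

**(P)** A nonzero $w$ has at most $d-1$ ties, and the corresponding inputs are independent. An arbitrarily small perturbation of $w$ can therefore give the ties any signs in $\{+,0,-\}$ while preserving all other signs.

In particular, the possible rows of a non-empty region are the elements of $\mathcal T\cup\{0\}$. By the formula of Schläfli and Cover (1965),
$$N:=|\mathcal T|=N(n,d)=2\sum_{k=0}^{d-1}\binom{n-1}{k}.$$
For $2\le d\le n$ we have $N\le(en/d)^d$ and
$$\frac{d-1}{2(n-1)}\le\frac{N(n-1,d-1)}{N(n,d)}\le\frac{d-1}{n-1}.\tag{1}$$
Indeed, the ratio is the probability that a uniformly random subset of $[n-1]$ of size at most $d-1$ contains a given element. The mean size of this subset lies between $(d-1)/2$ and $d-1$.

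The following notion takes the place of a vanishing gradient.

**Definition 1.** Let $r\in\mathbb R^n$. An *$r$-certificate* for $w$ consists of a sign $\tau\in\{\pm1\}$ and a *multiplier* $\lambda\in[0,1]^n$ such that

- **(C1)** $\lambda_j=a_j(w)$, except possibly at ties $j$ of $w$ with $\tau r_j>0$;
- **(C2)** $\sum_j\lambda_jr_jx_j=0$.

A parameter $(W,v)$ with residual $r$ is *certified* if each $w_i$ has an $r$-certificate $(\tau_i,\lambda^{(i)})$ with $\tau_iv_i\ge0$. An entry of a multiplier is *fractional* if it lies in $(0,1)$.

Put $g_r(w)=\sum_jr_j\sigma(\langle w,x_j\rangle)$. By (C1), and by pairing (C2) with $w$, every certificate satisfies
$$\lambda\ge a(w)\quad\text{entrywise},\qquad g_r(w)=0.\tag{2}$$

**Lemma 2.** *Every local minimum of $L$ is certified. So is every differentiable critical point at which all $v_i$ are nonzero.*

*Proof.* Fix $i$ and let $w=w_i$. If $w=0$, take $\lambda=0$. Otherwise let $Z$ be the set of ties of $w$. The one-sided derivative of $g_r$ at $w$ in the direction $u$ is
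$$g_r'(w;u)=\sum_ja_j(w)r_j\langle u,x_j\rangle+\sum_{j\in Z}r_j\sigma(\langle u,x_j\rangle).$$
If $v_i\ne0$, either hypothesis gives $\tau g_r'(w;\cdot)\ge0$ with $\tau=\operatorname{sign}v_i$. If $v_i=0$ at a local minimum, moving $w_i$ slightly gives another local minimum with the same residual. Hence $\partial L/\partial v_i=g_r$ vanishes near $w$, and the same inequality holds with $\tau=1$.

Testing with $\pm u$ orthogonal to all $x_j$, $j\in Z$, shows that $\sum_ja_j(w)r_jx_j=-\sum_{j\in Z}c_jx_j$ for some numbers $c_j$. Thus
$$g'_r(w;u)=\sum_{j\in Z}\big(r_j\sigma(t_j)-c_jt_j\big),\qquad t_j=\langle u,x_j\rangle.$$
The $t_j$ can be chosen freely, so $0\le\tau c_j\le\tau r_j$. For $j\in Z$ set $\lambda_j=c_j/r_j$, or $\lambda_j=0$ if $r_j=0$. ∎

## 3 Shallow ReLU networks: counting regions with smooth or nonsmooth bad minima

We now show that few regions contain a certified parameter with nonzero residual. We state the ingredients first and then the main theorem. Full proofs are in Appendices A–D.

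The starting point is a partial convexity. Once the activations at the points with $\tau r_j<0$ are fixed, the function $\tau g_r$ is convex, and this determines the multiplier.

**Lemma 3.** *Let $(\tau,\lambda)$ be an $r$-certificate for $w$. Suppose that $w'\neq0$ and that $a_j(w')=a_j(w)$ whenever $\tau r_j<0$. Then $\tau g_r(w')\ge0$, and the multiplier of any $r$-certificate for $w'$ agrees with $\lambda$ on the support of $r$.*

Applied to all neurons at once, this lemma also determines the residual. As a result, each fractional entry halves our bound on the number of regions in which a minimum can occur.

**Lemma 4.** *Fix $y$ and $t\ge0$, and let $A$ be uniform on $\mathcal T^m$. The probability that $\mathcal S_X^A$ contains a certified parameter, with all $w_i\neq0$ and at least $t$ fractional entries among its multipliers, is at most $3^n2^{m-t}$.*

When there are few fractional entries, genericity forces the multipliers into a small subspace.

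**Lemma 5.** *For generic $X$ the following holds. Let $r$ have support $S$. Suppose that $\rho$ vectors in $[0,1]^n$ satisfy (C2), have linearly independent restrictions to $S$, and have at most $t$ fractional entries in total. Then $d\rho\le|S|+t$.*

A small subspace restricts the multipliers, but the pattern of a neuron may differ from its multiplier at as many as $d-1$ ties. We therefore have to count all patterns that occur on the boundaries of a small family of chambers. For $E\subseteq[n]$ and $\mathcal M\subseteq\{0,1\}^E$, say that $w\ne0$ *touches* $\mathcal M$ if some $b\in\mathcal M$ satisfies $(2b_j-1)\langle w,x_j\rangle\ge0$ for all $j\in E$. Fix the constants
$$\delta=2^{-14},\qquad\kappa=256\cdot9^{1/\delta}.$$

**Lemma 6.** *Let $n\ge\kappa d$ and $1/\delta\le|E|\le n/2$. Suppose that the elements of $\mathcal M\subseteq\{0,1\}^E$ have distinct restrictions to some $B\subseteq E$ with $|B|\le\delta|E|$. Then the vectors that touch $\mathcal M$ have at most $N\exp(-|E|d/(8n))$ different patterns.*

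These lemmas suffice when $d$ exceeds an absolute constant. In bounded dimension we use the following estimate.

**Proposition 7.** *For every $d\ge2$ there is $c_d>0$ with the following property. If $r$ has $s>d$ nonzero entries, then for at least $c_d(s/n)N$ chambers $a$, no nonzero vector with pattern $a$ has an $r$-certificate.*

Combining these results gives our main theorem.

**Theorem 8.** *There is an absolute constant $C$ such that the following holds for all $d\ge2$, all $n\ge1$, generic $X\in\mathbb R^{d\times n}$, all $y\in\mathbb R^n$ and all $\epsilon\in(0,1)$. If*
$$m\ge C\left(\frac nd\log\Big(2+\frac nd\Big)+\Big(1+\frac n{d^2}\Big)\log\frac{2n}{\epsilon}\right),\tag{3}$$
*then in all but at most an $\epsilon$ fraction of the non-empty regions $\mathcal S^A_X$, every certified parameter has zero loss. In these regions every local minimum of $L$, differentiable or not, is a global minimum, and so is every differentiable critical point with nonzero output weights.*

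For a larger absolute constant $C'$, condition (3) follows from the simpler condition $m\ge C'(1+n/d)\log(2n/\epsilon)$. The proof also covers two variants of the model.

**Corollary 9.** *Theorem 8 holds for networks with hidden biases on generic inputs in $\mathbb R^{d_0}$, $d_0\ge1$, with $d=d_0+1$. It also holds for any loss $\sum_j\ell_j(F_j)$ with convex differentiable $\ell_j:\mathbb R\to\mathbb R$, with "has zero loss" replaced by "minimizes every $\ell_j$".*

## 4 Lower bounds on the width

Theorem 8 bounds the fraction of regions with bad minima by $2n\exp(-c\,m\min(1,d^2/n))$ for large $m$, where $c>0$ is absolute. This rate of decay cannot be improved, apart from the value of $c$.

**Proposition 10.** *Let $p_m$ be the fraction of non-empty regions that contain a bad local minimum.*

*(i) If $n\le d$ and all $y_j>0$, then $p_m=1-(1-2^{-m})^n$. In particular, $p_m\le\epsilon\le1/2$ requires $m\ge\log_2(n/(2\epsilon))$.*

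*(ii) If $n>d$, then for a non-empty open set of datasets $(X,y)$,*
$$p_m\ge(1-o(1))\max\{1/2,\,1-d^2/n\}^m\qquad\text{as }m\to\infty.$$

The proof is in Appendix E. We also note that the regions in Theorem 8 cannot be replaced by their closures. If all labels are negative, then $W=0$ with positive output weights is a bad local minimum, and it lies in the closure of every non-empty region.

## 5 Conclusion

We showed that nonsmooth local minima do not spoil the favorable landscape of mildly overparameterized two-layer ReLU networks. In every dimension $d\ge2$, a logarithmic excess of parameters confines all bad local minima to a small fraction of the non-empty regions.

The result has limitations. Our constant $C$ is extremely large, and we do not know whether the first term of (3) can be reduced. The exceptional regions may depend on the labels. We measure regions by number and not by volume, and we do not claim that a typical region contains a global minimum. Nonsmooth minima of deep networks are left for future work.

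## References

- B. Aronov, J. Matoušek and M. Sharir. On the sum of squares of cell complexities in hyperplane arrangements. *J. Combin. Theory Ser. A*, 1994.
- L. Becchetti, M. Russo and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- E. Boursier, M. Bowditch, M. Englert and R. Lazić. Favorability of loss landscape with regularization requires both large overparametrization and initialization. *TMLR*, 2026. arXiv:2505.22578.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.
- H. Edelsbrunner, R. Seidel and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM J. Comput.* 22(2):418–429, 1993.
- F. He, B. Wang and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. *ICLR*, 2020.
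- K. Karhadkar, M. Murray, H. Tseran and G. Montúfar. Mildly overparameterized ReLU networks have a favorable loss landscape. *TMLR*, 2024. arXiv:2305.19510.
- S. Kim and M. Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. arXiv:2402.03625, 2024.
- T. Laurent and J. von Brecht. The multilinear structure of ReLU networks. *ICML*, 2018.
- R. Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Comput. Geom.*, 1995.
- D. Soudry and Y. Carmon. No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361, 2016.
- D. Soudry and E. Hoffer. Exponentially vanishing sub-optimal local minima in multilayer neural networks. arXiv:1702.05777, 2017.
- F. Z. Wu, B. Şimşek and F. Ged. Loss landscape of shallow ReLU-like neural networks: stationary points, saddle escape, and network embedding. arXiv:2402.05626, 2024.
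- C. Yun, S. Sra and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019a.
- C. Yun, S. Sra and A. Jadbabaie. Efficiently testing local optimality and escaping saddles for ReLU networks. *ICLR*, 2019b.
- T. Zaslavsky. Facing up to arrangements. *Mem. Amer. Math. Soc.*, 1975.

## Appendix A. Details on certificates

*Proof of Lemma 3.* Put $t_j=\langle w',x_j\rangle$. By (C2),
$$\tau g_r(w')=\sum_j\tau r_j\big(\sigma(t_j)-\lambda_jt_j\big).$$
Each bracket is nonnegative. If $\tau r_j<0$, then $\lambda_j=a_j(w)=a_j(w')$ and the bracket vanishes. So every term of the sum is nonnegative.

If $w'$ has a certificate with multiplier $\lambda'$, then $g_r(w')=0$ by (2), and every term vanishes. Hence $\lambda_j=a_j(w')=\lambda'_j$ whenever $r_jt_j\neq0$. The relation $\sum_j(\lambda_j-\lambda_j')r_jx_j=0$ therefore involves only ties of $w'$. By (P) all its coefficients vanish. ∎

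*Proof of Lemma 4.* Fix the sign vector $\omega\in\{1,0,-1\}^n$ of the residual and the signs $\tau_1,\dots,\tau_m$. There are $3^n2^m$ choices. Call two matrices in $\mathcal T^m$ equivalent if they agree at all positions $(i,j)$ with $\tau_i\omega_j<0$.

Consider two certified parameters $(W,v)$ and $(W',v')$ with nonzero rows, these signs, and equivalent patterns. By (2) and Lemma 3,
$$\langle r,F\rangle=\sum_iv_ig_r(w_i)=0,\qquad\langle r,F'\rangle=\sum_iv_i'g_r(w_i')\ge0.$$
The same holds with the roles exchanged. Hence
$$\langle r-r',F-F'\rangle\le0.\tag{4}$$
Since $F-F'=r-r'$, we get $r=r'$. By Lemma 3, the two parameters have the same multipliers on the support of $r$. In particular they have the same set $J\subseteq[m]\times[n]$ of fractional positions.

Within one equivalence class, the positions in $J$ are thus ties for every such parameter, and its pattern vanishes on $J$. By (P), all $2^{|J|}$ modifications of the pattern on $J$ lie in $\mathcal T^m$. They stay in the class, because $\tau_i\omega_j>0$ on $J$. Different patterns give disjoint families of modifications. So if $|J|\ge t$, these patterns form at most a fraction $2^{-t}$ of the class. Summing over the choices of signs proves the lemma. ∎

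*Proof of Lemma 5.* Let $\Lambda$ be the $\rho\times|S|$ matrix of restrictions. We may assume that it has exactly $t$ fractional entries. Fix $S$, $\rho$, the fractional positions and the binary values at the other positions. There are finitely many such choices, since $\rho\le n$.

The pairs $(r,\Lambda)$ form a semialgebraic set of dimension at most $|S|+t$. For each pair, the matrix $(\Lambda_{ij}r_j)$ has rank $\rho$, so (C2) confines $X$ to a linear subspace of codimension $d\rho$. The possible $X$ therefore form a semialgebraic set of dimension at most $dn+|S|+t-d\rho$. If $d\rho>|S|+t$, this dimension is less than $dn$, and the set lies in a proper algebraic set (Bochnak et al., 1998, §2.8). We exclude the union of these finitely many sets. ∎

## Appendix B. Details on counting boundary patterns

Fix $E\subsetneq[n]$ and $j_0\notin E$. Put $R=[n]\setminus(E\cup\{j_0\})$ and $D=d-1$. An *$E$-face* is a non-empty set obtained by prescribing the sign, in $\{+,0,-\}$, of $\langle w,x_j\rangle$ for each $j\in E$. For $0\le k\le D$, a *$k$-slice* is an affine space
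$$\{w:\langle w,x_{j_0}\rangle=\eta,\ \langle w,x_j\rangle=0\text{ for }j\in T\},\qquad\eta\in\{\pm1\},\quad T\subseteq R,\quad|T|=D-k.$$
It has dimension $k$, and there are $2\binom{|R|}{D-k}$ such slices. We use a standard deletion–restriction count (cf. Zaslavsky, 1975).

**Lemma 11.** *Let $\Phi$ be an $E$-face. The number of patterns of vectors in $\Phi$ with no ties outside $E$ equals the number of slices, of all dimensions, that meet $\Phi$.*

*Proof.* After scaling, we count the cells into which the hyperplanes indexed by $R$ cut each of the two relatively open convex sets $\Omega=\Phi\cap\{\langle w,x_{j_0}\rangle=\eta\}$. By (P), the hyperplane $x_j^\perp$, $j\in R$, contains no non-empty intersection of $\Omega$ with other hyperplanes from $R$. Inserting it therefore adds one cell for each cell of $\Omega\cap x_j^\perp$. By induction, the number of cells is the number of sets $T\subseteq R$ whose hyperplanes have a common point in $\Omega$. ∎

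*Proof of Lemma 6.* Write $h=|E|$. Whether a nonzero $w$ touches $\mathcal M$ depends only on its $E$-face. By (P), we can make its ties outside $E$ negative without changing its pattern or its $E$-face. Let $\phi_k$ be the largest number of touching $E$-faces that meet a single $k$-slice. By Lemma 11, the number of patterns is at most
$$2\sum_{k=0}^D\binom{|R|}{D-k}\phi_k.\tag{5}$$

**Step 1: if $k\le\delta h$, then $\phi_k\le2^{-k}\binom hk$.** This is clear for $k=0$. For $k\ge1$, let $V$ be the $(k+1)$-dimensional linear span of a $k$-slice. For $b\in\mathcal M$ consider the cone
$$\{w\in V:(2b_j-1)\langle w,x_j\rangle\ge0\text{ for all }j\in E\}.$$
A nonzero vector of $V$ has at most $k<h$ ties in $E$. By (P), this cone is either $\{0\}$ or the cone over a simple $k$-polytope $P_b$. It suffices to bound the total number of non-empty faces of these polytopes.

Put $u=\lceil k/2\rceil$ and $i=k-u$. Following Seidel, orient the edges of $P_b$ by a generic linear function. At each vertex at least $u$ edges go up or at least $u$ go down, so the vertex is the lowest or highest point of some $u$-dimensional face. Each vertex lies in $2^k$ faces. Hence $P_b$ has at most $2^{k+1}$ times as many faces as it has $u$-dimensional faces.

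A $u$-dimensional face has a tie set $Z\subseteq E$ of size $i$, for which there are at most $h^i/i!$ choices. Given $Z$, we count the possible $b$ through their restrictions to $B$. There are at most $2^i$ possibilities on $B\cap Z$. On $B\setminus Z$, the vector $b$ is the pattern of a point without ties in $B\setminus Z$ that lies in a fixed $(u+1)$-dimensional space. The number of such patterns is at most
$$2\sum_{l\le u}\binom{|B|}l\le2\binom{|B|+u}{u}\le\frac{2(2\delta h)^u}{u!}.$$
Using $k!/(i!\,u!)\le2^k$ and $h^k/k!\le2^k\binom hk$, we obtain
$$\phi_k\le2^{k+1}\cdot\frac{h^i}{i!}\cdot2^i\cdot\frac{2(2\delta h)^u}{u!}\le4\big(16\sqrt\delta\big)^k\binom hk\le2^{-k}\binom hk.$$

**Step 2: summation.** Let
$$\Sigma=\sum_{k=0}^D\binom{|R|}{D-k}\binom hk2^{-k}.$$
This is the $D$th elementary symmetric polynomial of $n-1$ numbers, of which $h$ equal $1/2$ and the rest equal $1$. By Maclaurin's inequality and $D\ge d/2$,
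$$\Sigma\le\binom{n-1}D\Big(1-\frac h{2(n-1)}\Big)^D\le\frac N2\,e^{-hd/(4n)}.$$
If $k>\delta h$, then $k\ge2$ and $\phi_k\le3^h\le3^{k/\delta}$. Since $|R|-D+1\ge n/4$, we also have $\binom{|R|}{D-k}\le(4d/n)^k\binom{|R|}D$. Put $\theta=4\cdot3^{1/\delta}d/n\le1/2$. The choice of $\kappa$ gives
$$\sum_{k>\delta h}\binom{|R|}{D-k}\phi_k\le2\theta^2\binom{|R|}D\le\frac d{8n}\Sigma.$$
Therefore (5) is at most $2(1+d/(8n))\Sigma\le Ne^{-hd/(8n)}$. ∎

## Appendix C. Details on bounded input dimension

We prove Proposition 7. In this appendix constants may depend on $d$. Fix $r$ with support $S$, where $|S|=s>d$.

Call a chamber $a$ *allowed* if some nonzero vector with pattern $a$ has an $r$-certificate, and *forbidden* otherwise. By Lemma 3 and (C1), an allowed chamber has a unique multiplier $\lambda$. Its restriction $\lambda|_S$ and the set
$$Z(a)=\{j:\lambda_j\ne a_j\}\subseteq S$$
depend only on $a|_S$. The elements of $Z(a)$ are ties of every vector with pattern $a$ that has a certificate, so $|Z(a)|\le d-1$. By (C2), on the closed chamber $a$ we have
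$$g_r(u)=\sum_{j\in Z(a)}\lambda_jr_j|\langle u,x_j\rangle|.\tag{6}$$
Finally, (C2) and general position give a separation property.

**(S)** Two multipliers that differ on $S$ differ in at least $d+1$ positions of $S$.

### C.1 Residuals with full support

Suppose that $s=n$. We show that a constant fraction of the chambers is forbidden.

A *wall* of a chamber is an index whose entry can be flipped to give another chamber. Flips across walls define a graph on the chambers, and its graph distance is the Hamming distance. Call a chamber *regular* if it is allowed and its multiplier has no fractional entry. Let $I$ be the number of irregular chambers, including the forbidden ones.

**Step 1: at least $I/3$ chambers are forbidden.** Let $a$ be allowed and irregular, with certificate $(\tau,\lambda)$, and let $j$ be the first fractional position. Changing $a_j$ to $1$ gives a chamber $a'$, by (P). If $a'$ were allowed, Lemma 3 would give it the multiplier $\lambda$. This contradicts (2), since $\lambda_j<1=a'_j$.

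By Lemma 3 again, the pair $(a',\tau)$ determines $\lambda$, and hence $j$ and $a$. So there are at most twice as many allowed irregular chambers as forbidden ones. It remains to show that $I=\Omega(N)$.

**Step 2: the case $d=2$.** The $2n$ chambers form a cycle. Call a chamber $b$ *null* if $\sum_jb_jr_jx_j=0$. A regular chamber is null or adjacent to a null chamber, namely its multiplier. We sort the null chambers $b$ by the type of their antipode $\bar b=\mathbf 1-b$.

- At most $I$ of them have $\bar b$ irregular.
- Suppose $\bar b$ is null. One of $b,\bar b$ has a wall $j$ at which its entry is $0$. Every $w$ whose pattern is the chamber across this wall has $g_r(w)=r_j\langle w,x_j\rangle\ne0$, so that chamber is forbidden. This accounts for at most $4I$ null chambers.
- Suppose $\bar b$ is regular and not null. Its multiplier is obtained by changing an entry $\bar b_j$ from $0$ to $1$. Adding the two relations (C2) gives $\sum_lr_lx_l=-r_jx_j$, which determines $j$. Only two chambers have wall $j$ and $b_j=1$. For $n=3$ this case is impossible by (S), because the two multipliers differ in $n-1$ positions.

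Thus $2n\le I+3(5I+2)$, and for $n=3$ we have $2n\le16I$. In all cases $I\ge n/32$.

**Step 3: for $d\ge3$, every chamber is within distance $d^2$ of an irregular chamber.** Since $|Z(\cdot)|\le d-1$, it suffices to rule out a chamber $a$ such that all chambers $a'$ within distance $d$ of it are regular and satisfy $|Z(a')|\le|Z(a)|$. Suppose that $a$ is such a chamber, with certificate $(\tau,\lambda)$ and $Z=Z(a)$.

If $Z$ is empty, the multipliers of $a$ and of a neighbor differ in one position, contradicting (S). So pick $j\in Z$ and put $Z_0=Z\setminus\{j\}$. The closed chamber $a$ is the cone over a simple polytope, in which $Z_0$ defines a face of dimension at least one. This face has at least two facets, so one of them has tie set $Z_0\cup\{k\}$ with $k\notin Z$. By (P), all modifications of $a$ on $Z_0\cup\{k\}$ are chambers. Let $a'$ be obtained from $a$ by flipping $k$, and let $\lambda'$ be its multiplier.

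If $\tau r_k>0$, then $\lambda'=\lambda$ by Lemma 3. Hence $Z(a')=Z\cup\{k\}$, a contradiction.

Now let $\tau r_k<0$. By (6), $\tau g_r>0$ on the relative interior of the common facet of $a$ and $a'$. Applying (6) to $a'$ shows that its certificate also has sign $\tau$. Therefore $\lambda'_k=a'_k\ne a_k=\lambda_k$.

Let $a''$ be obtained from $a'$ by setting the entries in $Z_0$ to $1$. It is within distance $d$ of $a$, so it is allowed, and its multiplier is $\lambda'$ by Lemma 3. By (2), $\lambda'=1$ on $Z_0$, so $Z_0\subseteq Z(a')$. Since $|Z(a')|\le|Z_0|+1$, the multipliers $\lambda$ and $\lambda'$ differ at $k$ and in at most two other positions. This contradicts (S).

**Step 4: for $d\ge3$, $I=\Omega(N)$.** We use the zone theorem (Edelsbrunner et al., 1993): in an arrangement of $n$ hyperplanes in $\mathbb R^{D}$, the cells that meet a further hyperplane have $O_D(n^{D-1})$ faces in total. The following consequence is standard (cf. Aronov et al., 1994).

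Let $\deg a$ be the number of walls of $a$. A chamber with wall $j$ gives an unbounded cell in one of the affine spaces $\langle w,x_j\rangle=\pm1$, and its other walls give the facets of this cell. Every unbounded cell meets a facet hyperplane of a sufficiently large cube. So the degrees of the chambers with wall $j$ sum to $O(n^{d-2})$. Summing over $j$ gives
$$\sum_a(\deg a)^2=O(n^{d-1})=O(N).$$
By Cauchy–Schwarz, a set of $\alpha N$ chambers together with its neighbors has at most $K\sqrt\alpha\,N$ elements, for some $K=K(d)\ge1$. Apply this $d^2$ times, starting from the irregular chambers. Step 3 gives $1\le K^2(I/N)^{2^{-d^2}}$, as required.

### C.2 General residuals

Certificates restrict to the sub-dataset indexed by $S$. Hence every chamber that extends a forbidden chamber of this sub-dataset is forbidden. Section C.1 therefore gives $\Omega(N(s,d))$ forbidden chambers. This proves the proposition if $d=2$, where $N(s,2)=2s$, and also if $s\ge n/2$.

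Let $d\ge3$ and $s<n/2$, and use the slices of Appendix B with $E=S$. For a chamber $b$ of the sub-dataset, let $C_b$ be its open cone. If $b$ has an allowed extension $a$, let $\Phi_b$ be the $S$-face with zeros on $Z(a)$ and the signs of $C_b$ elsewhere. Otherwise put $\Phi_b=\emptyset$.

By (P), every allowed extension of $b$ is the pattern of a vector in $\Phi_b$ with no ties outside $S$. Also by (P), every slice that meets $\Phi_b$ meets $C_b$. By Lemma 11, the number of forbidden extensions of $b$ is at least the number of slices that meet $C_b$ but not $\Phi_b$.

A $1$-slice is a line that passes through $s+1$ cones $C_b$, crossing each hyperplane of $S$ once and one at a time. If it meets $\Phi_b$, then $b$ is within Hamming distance $1$ of its multiplier on $S$. Suppose that this happens for four consecutive cones. Successive multipliers then differ in at most three positions of $S$, so all four coincide on $S$ by (S). This is impossible, since the first and fourth cones are at distance $3$.

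Each $1$-slice thus contributes at least $\lfloor(s+1)/4\rfloor\ge s/8$ to the count. As $n-s>n/2>d$, the number of forbidden chambers is at least
$$\frac s4\binom{n-s-1}{d-2}=\Omega(sn^{d-2})=\Omega(sN/n).\qquad∎$$

## Appendix D. Details on counting regions with bad local minima

*Proof of Theorem 8.* Let $X$ be in general position and satisfy Lemma 5. The pattern $A$ of a uniformly random non-empty region has independent rows that are uniform on $\mathcal T\cup\{0\}$. We bound the probability that its region contains a certified parameter with $r\ne0$. Lemma 2 then gives the remaining assertions. A bound of $O(\epsilon)$ suffices, since we may enlarge $C$.

**Step 1: zero neurons.** If $0\in\mathcal T$, replace each $w_i=0$ by a nonzero vector with pattern $0$ and multiplier $0$.

If $0\notin\mathcal T$, then $n>d$ and $N\ge6$, and the zero rows of $A$ correspond exactly to the neurons with $w_i=0$. Delete these neurons. At least $m/2$ neurons remain, except with probability at most $2^m7^{-m/2}$. Given the set of deleted rows, the remaining rows are independent and uniform on $\mathcal T$.

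Neither operation changes the residual or the other certificates. After enlarging $C$, we may therefore assume that $A$ is uniform on $\mathcal T^m$ and that all $w_i\neq0$. Let $S$ be the support of $r$ and $s=|S|$.

**Step 2: small supports.** If $1\le s\le d$, then (C2) forces every multiplier to vanish on $S$. By (2), $A$ has a zero column. Since $\mathcal T$ is invariant under $a\mapsto\mathbf 1-a$, this has probability at most $n2^{-m}$. From now on $s>d$.

Define the absolute constants
$$\gamma=\delta/18,\qquad k_0=2\kappa,\qquad\beta=\tfrac12(4\kappa)^{-2k_0},\qquad d_*=1000/(\beta\gamma).$$

**Step 3: the case $d<d_*$.** Fix $S$. There are $O_d(n^{d-1})$ sign vectors $(\operatorname{sign}\langle w,x_j\rangle)_j$ with $w\ne0$. For each of them, complete the tied inputs to a basis and expand $-\sum_ja_j(w)r_jx_j$ in this basis. The coefficients are linear forms in $r$. Whether a certificate exists is determined by the signs of these coefficients, of the $r_j$, and of the differences between $r_j$ and the coefficient of $x_j$ at the ties.

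A family of $M$ linear forms on $\mathbb R^S$ has at most $(2M+1)^s$ sign vectors. Hence, as $r$ ranges over all vectors with $s$ nonzero entries, at most $n^{K_ds}$ different sets of allowed chambers occur, for some constant $K_d$. All rows of $A$ must lie in one of these sets. By Proposition 7, the probability is at most
$$\sum_{s>d}n^{K_ds}e^{-c_dms/n}.$$
This is $O(\epsilon)$ for large $C$, because (3) gives $m\ge Cd_*^{-2}\,n\log(2n/\epsilon)$ and only finitely many values of $d$ occur.

**Step 4: light and heavy neurons.** From now on $d\ge d_*$. Call a neuron *light* if its multiplier has at most $\gamma d$ fractional entries, and *heavy* otherwise. For large $C$ we have $\beta\gamma dm\ge2n+2m$. By Lemma 4, the probability that some certified parameter in the region has more than $\beta m$ heavy neurons is at most
$$3^n2^{m-\beta\gamma dm}\le2^{-m}.$$
We may therefore restrict attention to parameters with at most $\beta m$ heavy neurons.

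For such a parameter, let $U\subseteq\mathbb R^S$ be the span of the restrictions of the light multipliers. Choose a basis of $U$ among these restrictions, and let $\rho=\dim U$. Lemma 5 gives $d\rho\le s+\gamma d\rho$, so
$$\rho\le2s/d.\tag{7}$$

**Step 5: the case $d<n<\kappa d$.** Let $J\subseteq[n]$ with $|J|\le2k_0$, and note that $2k_0\le d/2$. By (P), any prescribed pattern on $J$ occurs in at least $N(n-|J|,d-|J|)$ chambers. By (1), this is at least $(d/(4n))^{|J|}N\ge2\beta N$. By Chernoff's inequality and a union bound, the following holds except with probability $(2n+1)^{2k_0}e^{-\beta m/4}=O(\epsilon)$.

**(U)** Every pattern on every set of at most $2k_0$ indices occurs in more than $\beta m$ rows of $A$.

We show that (U) excludes the parameters under consideration. Let $S_+$ and $S_-$ be the sets on which $r$ is positive and negative. Suppose first that one of them has fewer than $k_0$ elements. The other is then non-empty, since $s>d$. By (U), some neuron is inactive on the whole of the first set and active at a point of the second. For this neuron $g_r(w_i)\neq0$, contradicting (2).

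Otherwise choose $J_\pm\subseteq S_\pm$ of size $k_0$. By (7), $\rho<k_0$, so there are binary vectors $b_\pm\in\{0,1\}^{J_\pm}$ outside the restrictions $U|_{J_\pm}$. By (U), some light neuron has pattern $b_+$ on $J_+$ and $b_-$ on $J_-$. By (C1), its multiplier equals its pattern on one of these two sets. This contradicts the choice of $b_\pm$.

**Step 6: the case $n\ge\kappa d$.** By (7), the chosen basis of $U$ has fractional entries in at most $2\gamma s$ positions. Choose $E\subseteq S$ of size $\lfloor s/2\rfloor\ge s/3$ that avoids these positions. Let $G\in\{0,1\}^{\rho\times E}$ be the restriction of the basis to $E$.

Rounding a multiplier down gives a chamber, by (P). So each row of $G$ is the restriction of a chamber. For a given $s>d$, the number of possible triples $(S,E,G)$ is therefore at most
$$\binom ns\,2^s\cdot2N^{2s/d}\le(en/d)^{4s}.\tag{8}$$
Fix one triple and put $\mu=sd/n$. We bound the number of patterns available to light and to heavy neurons.

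*Light neurons.* Let $\mathcal M$ consist of the vectors $\lfloor\lambda\rfloor$, where $\lambda\in[0,1]^E$ lies in the row space of $G$ and has at most $\gamma d$ fractional entries. By (C1), every light neuron touches $\mathcal M$.

Put $q=\lfloor2\gamma d\rfloor+1$. Choose disjoint sets $B_1,\dots,B_q\subseteq E$ successively, each indexing a maximal independent set among the columns of $G$ not yet used. Their union $B$ satisfies
$$|B|\le3\gamma d\rho\le6\gamma s\le\delta|E|.$$
The columns in each $B_l$ span all columns outside $B$.

Suppose that $\lambda$ and $\lambda'$ are as in the definition of $\mathcal M$ and that $\lfloor\lambda\rfloor=\lfloor\lambda'\rfloor$ on $B$. Some $B_l$ contains no fractional entry of either vector. Then $\lambda=\lambda'$ on $B_l$, and hence on $E\setminus B$. So the elements of $\mathcal M$ have distinct restrictions to $B$. By Lemma 6, the patterns of the light neurons lie in a set $\mathcal L$ that depends only on the triple and satisfies $|\mathcal L|\le e^{-\mu/24}N$.

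*Heavy neurons.* A heavy neuron has a set of $z>\gamma d$ ties in $S$. By (P) and (1), at most $N(n-z,d-z)\le(d/n)^zN$ patterns correspond to a given set of this size. So the heavy patterns lie in a set $\mathcal H$ that depends only on $S$ and satisfies
$$\frac{|\mathcal H|}N\le\sum_{z>\gamma d}\frac{\mu^z}{z!}\le\mu\sum_{z\ge1}\frac{\mu^{z-1}}{(z-1)!}\,e^{z-\gamma d}=\mu\,e^{1-\gamma d+e\mu}.$$

*Probability for one triple.* Recall that $\gamma d\ge1000$. If $\mu\le\gamma d/10$, the last bound is at most $\mu e^{-\mu}/48$. Then
$$|\mathcal L\cup\mathcal H|/N\le e^{-\mu/24}(1+\mu/48)\le e^{-\mu/48},$$
and all rows lie in $\mathcal L\cup\mathcal H$ with probability at most $e^{-\mu m/48}$.

If $\mu>\gamma d/10\ge100$, we use that at least $m/2$ rows lie in $\mathcal L$. This has probability at most $2^me^{-\mu m/48}\le e^{-\mu m/96}$.

*Union bound.* For large $C$, condition (3) gives $m\ge768(n/d)\log(en/d)$. By (8), the total probability is at most
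$$\sum_{s>d}(en/d)^{4s}e^{-msd/(96n)}\le\sum_{s>d}e^{-msd/(192n)}\le e^{-md^2/(192n)}.$$
By (3) this is at most $\epsilon$, which completes the proof. ∎

*Proof of Corollary 9.* The inputs that violate general position or the conclusion of Lemma 5 form a semialgebraic null set. This set is invariant under nonzero rescalings of the columns, since such rescalings can be absorbed into $r$. By Fubini's theorem, its intersection with the space of matrices whose last row is $\mathbf 1$ is a semialgebraic null set in that space. It therefore lies in a proper algebraic subset. This proves the statement on biases.

For a convex loss put $r_j=\ell_j'(F_j)$. Lemma 2 is unchanged. The only other use of the loss is the deduction of $r=r'$ from (4). By convexity, each term $(r_j-r_j')(F_j-F_j')$ is nonnegative, and it vanishes only if $r_j=r'_j$. So the deduction remains valid. The conclusion $r=0$ says that each $F_j$ minimizes $\ell_j$. ∎

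## Appendix E. Details on the lower bounds

*Proof of Proposition 10.* (i) All $2^{mn}$ regions are non-empty, and one neuron can attain zero loss. By Step 2 of Appendix D, a region with a bad local minimum has a zero column.

Conversely, suppose that $A$ has a zero column. Take $v=\mathbf 1$. Since the inputs are independent, we can choose $W$ with $\langle w_i,x_j\rangle=y_j/\sum_lA_{lj}$ if $A_{ij}=1$, and $\langle w_i,x_j\rangle=-1$ otherwise. This fits every point whose column is nonzero, and the remaining outputs vanish in a neighborhood. So this parameter is a bad local minimum. The fraction of matrices with a zero column is $1-(1-2^{-m})^n$.

(ii) For a chamber $a$, let $V_a=\{(a_j\langle u,x_j\rangle)_j:u\in\mathbb R^d\}$. Every vector of $\mathbb R^d$ is a difference of two points of the open cone $a$. Two neurons in this cone with output weights $1$ and $-1$ therefore realize any element of $V_a$. If $a$ and $a'$ are adjacent across $j$, then $V_a+V_{a'}$ contains the $j$th coordinate vector. So zero loss is attainable for $m\ge4n$.

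Suppose that $\mathcal U\subseteq\mathcal T$, that $r^*$ is orthogonal to $V_a$ for all $a\in\mathcal U$, and that $\langle r^*,y\rangle\ne0$. Consider a region whose rows lie in $\mathcal U$, with each row occurring at least twice. The outputs on its interior form exactly the sum of the spaces $V_a$ over its rows, and this sum does not contain $y$. An interior parameter that realizes the projection of $y$ onto this sum is a bad local minimum. If $0\in\mathcal T$, such regions form a fraction $(1-o(1))(|\mathcal U|/N)^m$ of the non-empty regions.

Take $x_j=(1,j,\dots,j^{d-1})$, or any sufficiently small perturbation of these inputs. The chambers are the binary sequences with at most $d-1$ changes, so $0\in\mathcal T$. We use two choices of $\mathcal U$.

- The chambers with $a_1=0$ form half of $\mathcal T$. Here $r^*$ is the first coordinate vector.
- The chambers that are constant on the first $d+1$ indices form a fraction at least $1-d^2/n$ of $\mathcal T$, since by (1) a change at a given position has probability at most $d/n$. Here $r^*$ is a linear dependence among $x_1,\dots,x_{d+1}$.

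Both conditions $\langle r^*,y\rangle\ne0$ hold on a non-empty open set of datasets. ∎
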